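# Limits of Efficient Caching Placement for Wireless Femto-caching Networks with Overlapping Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines how much of the optimality of greedy femto-caching survives when clusters overlap. Song, Song and Choi showed that, under Rayleigh fading, a greedy placement minimizes the average bit error rate (BER) of an isolated cluster when the ratio $\beta$ of helper SNR to base station SNR is at least 2. We keep their channel model and let each user reach an arbitrary set of helpers. Assuming $\mathrm P\ne\mathrm{NP}$, we find the best worst-case ratios attainable in polynomial time. For minimizing the BER, the ratio is an explicit function of $\beta$ and the linear helper SNR $\rho$ that equals $(e/(e-1))^{\rho}$ up to polynomial factors. This holds when $\beta\ge2$, and when $1\le\beta<2$ and $\rho\ge21$. For maximizing the BER reduction, we find the ratio for all $\rho>0$ and $\beta\ge1$, although the objective is not submodular for $\beta<2$. The latter result extends to every bounded nondecreasing reward that is first convex and then concave in the number of copies. Finally, for suitable large clusters of equal size and any popularity, no efficient algorithm can guarantee a fixed additive gain over independent random caching, even when one placement is optimal in all clusters at once.

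## I. Introduction

Most video requests are for a small set of files, so storing these files at helpers near the users relieves the macro base station (BS). Under fading, the memory can be spent in two ways. A new file brings more requests onto short links. Another copy of a cached file gives the user a choice between independently fading links. Song, Song and Choi [1] called these effects file diversity and channel diversity. They balanced them optimally with a greedy algorithm, for one isolated cluster with one file per helper and $\beta\ge2$.

The original femto-caching model [2] lets different users reach different sets of helpers. There, without fading, placement is NP-hard, and both greedy and LP rounding give constant-factor approximations of the delay saving. NP-hardness and a $1/2$-approximation for joint transmission appear in [3], and an exact algorithm for few caches appears in [4]. Independent random placement was optimized in [5], and with selection diversity in [6].

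The sharpest general tools come from coverage problems. For a *concave* reward of the number of times an element is covered, Barman, Fawzi and Fermé [7] attain the Poisson concavity ratio under any matroid constraint. For sublinear rewards they prove it optimal under a cardinality constraint. A faster algorithm is given in [8]. Poisson ratios also govern the minimization of *increasing* convex costs [9], [10].

These results do not determine the limits of caching under fading. Their hard instances lack the structure of caching, where all files share one network and each helper has its own memory. The BER is a decreasing cost. Moreover, for $\beta<2$ the second copy of a file is worth more than the first, so concavity fails. This paper makes three contributions.

- We show that overlap can erase the benefit of coordinated placement. Even if the optimum of [1] is attainable in every cluster simultaneously, it is NP-hard to beat independent random caching by a fixed margin in large clusters (Theorem 1).
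- We determine the best polynomial-time approximation ratio for the average BER, when $\beta\ge2$ or $\rho\ge21$. It is finite at each SNR but exponential in the SNR (Theorem 2 and Proposition 1).
- We determine the best ratio for the BER reduction for all $\beta\ge1$, and more generally for all bounded S-shaped rewards (Theorem 3). This extends the tight ratio of [7] beyond concave rewards.

For $\beta\ge2$, the rounding analysis is that of [7], and our contribution is the matching lower bound. For $\beta<2$, both directions need new arguments: a Poisson comparison without concavity, and hard networks that mix many cluster sizes. Our reduction borrows partition systems from [11] and [7], color permutations from [12], and smoothing from [13]. A related hardness result for hypergraphs with balanced colorings is [14].

Sections II and III give the model and the two problems. Section IV presents the algorithm, and Section V shows that it is optimal. Section VI evaluates the formulas, and Section VII concludes.

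## II. System Model

A network has a set $\mathcal H$ of helpers, each of which stores up to $M$ files from a library of $F$ files. User $u$ generates a fraction $w_u$ of the traffic and can reach a set $\mathcal H_u\subseteq\mathcal H$, called its *cluster*. Clusters may overlap arbitrarily. File $i$ is requested with probability $q_i$. The popularity is Zipf with exponent $\gamma$ if $q_i\propto i^{-\gamma}$.

The physical layer is that of [1]. There is no interference, and all links have independent Rayleigh fading. Helper links have average SNR $\rho$, and the BS link has average SNR $\rho/\beta$ with $\beta\ge1$. If the requested file is stored in the cluster, the strongest helper holding it transmits. Otherwise the BS transmits. A link with instantaneous SNR $s$ has BER $Q(\sqrt{2s})$.

A file with $n$ copies in the cluster therefore has average BER $p_n$, where

$$
p_0=\frac12\left(1-\sqrt{\frac{\rho}{\beta+\rho}}\right),\qquad
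p_n=\frac12\sum_{m=0}^n\binom nm(-1)^m\sqrt{\frac{\rho}{m+\rho}}\quad(n\ge1).
$$

## III. Problem Formulation

A placement assigns to each file $i$ a set $A_i\subseteq\mathcal H$, with every helper in at most $M$ sets. Put $n_{u,i}=|A_i\cap\mathcal H_u|$ and $\varphi(n)=p_0-p_n$. We study the average BER and its reduction relative to a network without caches:

$$
\mathbf{P1}:\ \min\ B=\sum_{u,i}w_uq_i\,p_{n_{u,i}},\qquad\qquad
\mathbf{P2}:\ \max\ G=\sum_{u,i}w_uq_i\,\varphi(n_{u,i}).
$$

Since $G=p_0-B$, the problems have the same optimal placements, but their approximation ratios differ.

The parameters $\rho$ and $\beta$ are fixed. The network, $M$, $F$ and $q$ form the input. We treat arithmetic with the values $\varphi(n)$ as exact, since computing them to polynomially many bits changes our ratios by an arbitrarily small amount.

**Definition 1 (Approximation Threshold).** A problem has threshold $c$ if, for every $\varepsilon>0$, a polynomial-time algorithm guarantees a ratio within $\varepsilon$ of $c$, and no polynomial-time algorithm guarantees a ratio better than $c$ by $\varepsilon$ unless $\mathrm P=\mathrm{NP}$.

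**Definition 2 (S-shaped Reward).** Let $\varphi$ be a bounded, nondecreasing, nonzero function on the nonnegative integers with $\varphi(0)=0$. Put $\Delta_m=\varphi(m+1)-2\varphi(m)+\varphi(m-1)$ for $m\ge1$. We call $\varphi$ S-shaped if, for some $m_0\ge0$, we have $\Delta_m\ge0$ for $m\le m_0$ and $\Delta_m\le0$ for $m>m_0$.

The next lemma includes the diminishing-returns property stated in [1, Lemma 1].

**Lemma 1.** We have $p_0\ge p_1>p_2>\cdots\to0$, with $p_0=p_1$ exactly when $\beta=1$. The reward $\varphi(n)=p_0-p_n$ is S-shaped. It is concave for $\beta\ge2$, and has $m_0=1$ for $\beta<2$. Moreover,

$$
p_{n+1}\le\frac{n+1}{n+1+\rho}\,p_n\qquad(n\ge1).\tag{1}
$$

*Proof:* See Appendix A.

For a Poisson variable $X$ with mean $x$, define

$$
\psi(x)=\mathbb E\,\varphi(X),\qquad P(x)=\mathbb E\,p_X=p_0-\psi(x),\qquad h(x)=\min\{\varphi(1)x,\ \psi(x)\}.
$$

The functions $\psi$ and $h$, and problem P2, make sense for every S-shaped $\varphi$. The function $\psi$ is nondecreasing and tends to $\varphi_\infty=\sup\varphi$.

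## IV. Caching Placement for Overlapping Clusters

Let $\hat\varphi$ be the least concave majorant of the points $(n,\varphi(n))$, $0\le n\le|\mathcal H|$. It is piecewise linear, so the first step below is a linear program.

**Algorithm 1 (Relaxation and Rounding).**

1. Maximize $\sum_{u,i}w_uq_i\,\hat\varphi\big(\sum_{j\in\mathcal H_u}x_{ij}\big)$ subject to $0\le x_{ij}\le1$ and $\sum_ix_{ij}\le M$ for each helper $j$.
2. At each helper $j$ independently, lay half-open intervals of lengths $x_{1j},\dots,x_{Fj}$ end to end from zero. Draw $\omega_j$ uniformly from $[0,1)$, and store the files whose intervals meet $\omega_j+\mathbb Z$.
3. Remove the randomness one helper at a time, choosing the outcome that maximizes the conditional expectation of $G$.

Step 2 is the sampling rule of [5]. It stores at most $M$ files, includes file $i$ with probability $x_{ij}$, and has at most $F+1$ outcomes. Each $n_{u,i}$ is then a sum of independent Bernoulli variables, so the expectations in Step 3 can be computed by convolution. The output is at least as good as the expectation after Step 2, for both problems.

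For concave rewards, a Bernoulli sum is at least as good as a Poisson variable with the same mean [7, Lemma 2.2]. This fails for $\beta<2$. At $\beta=1$, one sure copy earns nothing, while a Poisson number of copies with mean one earns a positive reward. The following lemmas provide a substitute.

**Lemma 2.** Let $\varphi$ be S-shaped.

(a) The number $x_0=\inf\{x>0:\psi''(x)\le0\}$ is finite, and $\psi$ is convex on $[0,x_0]$ and concave on $[x_0,\infty)$.

(b) The function $h$ is concave.

(c) If $x\ge x_0$ and $\psi(x)\ge x\psi'(x)$, then

$$
\psi(y)\le\psi(x)+\psi'(x)(y-x)\qquad\text{for all }y\ge0.\tag{2}
$$

Both conditions hold whenever $\psi(x)<\varphi(1)x$.

*Proof:* See Appendix B.

**Lemma 3 (Poisson Comparison without Concavity).** Let $\varphi$ be S-shaped, and let $S$ be a finite sum of independent Bernoulli variables with $\mathbb ES=x$. Then $\mathbb E\varphi(S)\ge h(x)$. If $\varphi$ is concave, then $h=\psi$.

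*Proof:* See Appendix C.

Thus rounding either does as well as a Poisson number of copies, or earns at least the first-copy reward for every copy. The next section shows that both alternatives are real obstacles.

## V. Limits of Efficient Caching Placement

All of our lower bounds come from one construction.

**Lemma 4.** Fix an S-shaped $\varphi$, an integer $n\ge1$, a rational distribution $\mu$ on finitely many rationals in $(0,1]$, and $\varepsilon>0$. For infinitely many $N$, there is a polynomial-time reduction from an NP-hard problem to networks with the following properties. Each user has a *level* $t$, distributed as $\mu$ under the user weights. Users of level one have exactly $nN$ helpers.

- A yes-instance gives an *aligned* network. Its helpers split into $N$ classes, and every user reaches either $0$ or $n$ helpers of each class. For each class, a user of level $t$ reaches $n$ of its helpers with probability $t$.
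- A no-instance gives a *scrambled* network. For all $M$, $F$ and $q$, every placement satisfies

$$
G\le\varepsilon+\max\Big\{\sum_iq_i\,\mathbb E_{t\sim\mu}\,\psi(nty_i):\ y\in[0,N]^F,\ \sum_iy_i\le NM\Big\}.\tag{3}
$$

*Proof:* See Appendix D.

### A. Clusters of equal size

Suppose that every cluster has $N$ helpers, as in [1]. Define

$$
V_N=\min_{n_i\in\{0,\dots,N\},\ \sum n_i\le NM}\ \sum_iq_ip_{n_i},\qquad
W_N=\min_{x_i\in[0,N],\ \sum x_i\le NM}\ \sum_iq_iP(x_i).
$$

The value $V_N$ is the optimal BER of an isolated cluster. For $M=1$ and $\beta\ge2$, the greedy algorithm of [1] attains it.

**Theorem 1 (Optimality of Independent Caching).** Fix $\rho>0$, $\beta\ge1$ and $\varepsilon>0$. For infinitely many $N$, the following statements hold for every $M$, $F$ and $q$, on networks whose clusters all have $N$ helpers.

(a) Independent random caching, which ignores the network, attains expected BER at most $W_N+\varepsilon$.

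(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always attains BER below $W_N-\varepsilon$. This remains true under the promise that one placement attains $V_N$ in every cluster.

*Proof:* See Appendix E.

The theorem includes Zipf popularity with $N<F$, which is the setting of [1].

### B. Minimizing the average BER

**Theorem 2 (Threshold for the Average BER).** Suppose that $\beta\ge2$, or that $1\le\beta<2$ and $\rho\ge21$. Then Algorithm 1 attains the approximation threshold of P1, which is

$$
\kappa=\sup_{n\ge0}\frac{P(n)}{p_n},
$$

where $n$ ranges over the integers. The lower bound holds for every fixed $M$, with uniform popularity and clusters of equal size. For Zipf popularity with any fixed $\gamma\in[0,1)$, no ratio below $(1-\gamma)\kappa$ is attainable in polynomial time unless $\mathrm P=\mathrm{NP}$.

*Proof:* See Appendix F.

**Proposition 1 (Growth of the Threshold).** Let $b=e/(e-1)$. For all $\rho>0$ and $\beta\ge1$,

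$$
\frac{b^{\rho}}{5(1+\rho)^{3/2}}\ \le\ \kappa\ \le\ \frac{1}{2Q(\sqrt{2\rho\ln b})}.
$$

In particular, $\ln\kappa=\rho\ln b+O(\ln\rho)$ as $\rho\to\infty$, uniformly in $\beta$.

*Proof:* See Appendix G.

The growth reflects the two kinds of diversity. With $n$ sure copies, the BER is of order $1/\binom{n+\rho}{n}$ up to polynomial factors. With $n$ copies on average, the file is missing with probability $e^{-n}$. The product $e^{-n}\binom{n+\rho}{n}$ peaks near $n=\rho/(e-1)$.

**Remark 1.** The hard instances of Theorem 2 have clusters that can hold several copies of the library. Some such condition is necessary. Under uniform popularity, if each cluster holds at most half of the library, every placement has BER between $p_0/2$ and $p_0$. When memory is scarce, P2 is the more informative problem.

### C. Maximizing the BER reduction

**Theorem 3 (Threshold for S-shaped Rewards).** For every S-shaped $\varphi$, Algorithm 1 attains the approximation threshold of P2, which is

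$$
\alpha=\inf_{n:\ \varphi(n)>0}\ \frac{\min\{n\varphi(1),\ \psi(n)\}}{\varphi(n)}.
$$

The lower bound holds for every fixed $M$, with uniform popularity. In particular, the formula applies to the BER reduction for all $\rho>0$ and $\beta\ge1$. At $\beta=1$, no positive constant ratio is attainable unless $\mathrm P=\mathrm{NP}$.

*Proof:* See Appendix H.

For concave $\varphi$, the term $n\varphi(1)$ is inactive and $\alpha$ is the ratio of [7]. For $\beta<2$, copies are more valuable in pairs. An algorithm that cannot find the hidden alignment forms pairs only by chance, and this is efficient only when the density of a file matches the cluster size. Our hard networks contain many cluster sizes, so any one density matches few of them.

**Corollary 1.** For fixed $\beta>1$, as $\rho\to\infty$,

$$
\alpha\to\min\left\{2-\frac2\beta,\ \ 1-\frac{1+2/\beta}{e^2},\ \ 1-\frac1e+\frac{1-2/e}{\beta-1}\right\}.\tag{4}
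$$

*Proof:* We have $p_0/p_1\to\beta$, and (1) gives $p_2/p_1\to0$. Hence $\varphi(1)/p_1\to\beta-1$, and $\varphi(n)/p_1\to\beta$ uniformly in $n\ge2$. It follows that $\psi(x)/p_1\to\beta(1-e^{-x})-xe^{-x}$. Since $h$ is nondecreasing, only $n=1$ and $n=2$ matter in the limit. Substituting them gives (4). ∎

Table I collects the thresholds.

**Table I. Approximation thresholds with overlapping clusters**

| Range | Average BER (P1) | BER reduction (P2) |
|---|---|---|
| $\beta\ge2$ | $\kappa$ | $\inf_{n\ge1}\psi(n)/\varphi(n)$ |
| $1<\beta<2$ | $\kappa$ if $\rho\ge21$ | $\alpha$ |
| $\beta=1$ | $\kappa$ if $\rho\ge21$ | $0$ |

## VI. Numerical Results

The values in this section are evaluations of the formulas above.

### A. Average BER

Take the values used in [1], namely $\rho=15$ dB and $\beta=5$ dB. Then $p_2\approx3.5\times10^{-4}$ and $P(2)\approx5.3\times10^{-3}$. Consider uniform popularity and networks in which every file can be cached exactly twice in every cluster. By the argument of Appendix F with $n=2$, the best BER that an efficient algorithm can guarantee is about 15 times the optimum.

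Proposition 1 gives $2\times10^3\le\kappa\le1.5\times10^7$ at 15 dB, and $\kappa\ge10^{16}$ at 20 dB. These larger ratios arise when the optimal BER is extremely small.

### B. BER reduction at high SNR

**Table II. The limit (4)**

| $\beta$ | 1.1 | 1.25 | 1.5 | 2 | 2.9 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\alpha$ | 0.182 | 0.400 | 0.667 | 0.729 | 0.771 | 0.661 | 0.632 |

The three terms of (4) are active in turn, with transitions at $\beta=2\tanh1\approx1.523$ and $\beta\approx2.90$. The classical ratio $1-1/e$ appears as $\beta\to\infty$, where only the first copy matters.

## VII. Conclusion

The exact optimization of [1] does not extend to overlapping clusters unless $\mathrm P=\mathrm{NP}$, and we have determined what can replace it. One rounding algorithm attains the best possible ratio for the BER reduction for all $\beta\ge1$. It also attains the best ratio for the BER itself when $\beta\ge2$ or $\rho\ge21$, and that ratio is exponential in the SNR.

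We have not determined the threshold of P1 when both $\beta<2$ and $\rho<21$. Our hard networks have large constant cluster sizes and no geometric structure, so better ratios may be possible for small clusters or planar layouts.

## Appendix A: Proof of Lemma 1

Let $Y$ be half the square of a standard normal variable, so that $Q(\sqrt{2s})=\frac12\Pr(Y>s)$. Put $z=1-e^{-Y/\rho}$, which lies in $(0,1)$ almost surely. Conditioning on $Y$ gives

$$
p_0=\tfrac12\mathbb E[1-(1-z)^\beta],\qquad p_n=\tfrac12\mathbb E z^n\quad(n\ge1).
$$

This proves the claims on monotonicity and the limit. It also gives

$$
\Delta_1=\tfrac12\mathbb E[(1-z)^\beta-(1-z)^2],\qquad \Delta_m=-\tfrac12\mathbb E[z^{m-1}(1-z)^2]<0\quad(m\ge2).
$$

Hence $\Delta_1>0$ exactly when $\beta<2$.

For (1), use Craig's formula

$$
Q(\sqrt{2s})=\frac1\pi\int_0^{\pi/2}e^{-s/\sin^2\theta}\,d\theta.\tag{A.1}
$$

The maximum of $n$ independent exponentials of mean $\rho$ is distributed as a sum of independent exponentials with means $\rho/1,\dots,\rho/n$. Therefore

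$$
p_n=\frac1\pi\int_0^{\pi/2}\prod_{i=1}^n\frac{i}{i+\rho/\sin^2\theta}\,d\theta .
$$

Passing from $n$ to $n+1$ multiplies the integrand by at most $(n+1)/(n+1+\rho)$. ∎

## Appendix B: Proof of Lemma 2

(a) Differentiating the Poisson series twice gives

$$
x^{-m_0}e^x\psi''(x)=\sum_{j\ge0}\frac{\Delta_{j+1}}{j!}\,x^{j-m_0}.
$$

Every term on the right is nonincreasing for $x>0$. Thus $\psi''>0$ on $(0,x_0)$ and $\psi''\le0$ on $(x_0,\infty)$. A bounded nondecreasing function cannot be strictly convex on a half-line, so $x_0$ is finite.

(b) Let $g(x)=\psi(x)-\varphi(1)x$. Since $g(0)=g'(0)=0$, convexity gives $g\ge0$ on $[0,x_0]$. Beyond $x_0$, the function $g$ is concave. Hence there is $x_1\in[x_0,\infty]$ such that $g\ge0$ up to $x_1$, and $g$ is negative, decreasing and concave after $x_1$. So $\min\{0,g\}$ is concave, and so is $h(x)=\varphi(1)x+\min\{0,g(x)\}$.

(c) The tangent at $x$ lies above $\psi$ on $[x_0,\infty)$ by concavity. Its value at zero is $\psi(x)-x\psi'(x)\ge0=\psi(0)$. It therefore lies above $\psi$ at both ends of $[0,x_0]$, and throughout that interval by convexity.

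If $\psi(x)<\varphi(1)x$, then $x>x_1\ge x_0$ and $h=\psi$ near $x$. Concavity of $h$ and $h(0)=0$ give $\psi(x)\ge x\psi'(x)$. ∎

## Appendix C: Proof of Lemma 3

Assume $x>0$, and let $X$ be Poisson with mean $x$. For $m\ge0$, put

$$
s_m=\mathbb E(S-m)_+,\qquad c_m=\mathbb E(X-m)_+>0 .
$$

We first show that $s_m/c_m$ is at most one and is nonincreasing in $m$. The argument counts sign changes, in the manner of [15].

The generating polynomial of $S$ has only real roots. By Newton's inequalities, $j!\Pr(S=j)$ is log-concave, and its support is a finite interval. Hence $\Pr(S=j)/\Pr(X=j)$ is unimodal and eventually zero.

Fix $\lambda\in(0,1]$ and put $\eta_j=\Pr(S=j)-\lambda\Pr(X=j)$. These numbers sum to $1-\lambda\ge0$. They are nonnegative on a nonempty finite interval $[j_1,j_2]$ and negative elsewhere.

Consider the tails $\xi_m=\sum_{j>m}\eta_j$ for $m\ge-1$. They start at $1-\lambda\ge0$, increase until $m=j_1-1$, and are nonincreasing from there until $m=j_2$. They are negative for $m\ge j_2$. So there is an index $m_1\ge0$ with $\xi_m\ge0$ for $m<m_1$ and $\xi_m<0$ for $m\ge m_1$.

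Now $s_m-\lambda c_m=\sum_{j\ge m}\xi_j$. This sequence is nonincreasing up to $m_1$ and negative from $m_1$ on. In particular, once it is negative, it stays negative.

For $\lambda=1$ it starts at zero, so $s_m\le c_m$ for all $m$. If $s_{m'}/c_{m'}>s_m/c_m$ for some $m'>m$, then the choice $\lambda=s_{m'}/c_{m'}$ makes the sequence negative at $m$ and zero at $m'$. This is impossible, which proves the monotonicity.

Next, write

$$
\varphi(n)=\varphi(1)n+\sum_{m\ge1}\Delta_m(n-m)_+ .
$$

The $\Delta_m$ are bounded and $\sum_mc_m<\infty$, so expectations may be taken term by term. Choose $\lambda=s_{m_0}/c_{m_0}\in[0,1]$. By the monotonicity just proved, $\Delta_m(s_m-\lambda c_m)\ge0$ for every $m\ge1$. Summing gives

$$
\mathbb E\varphi(S)-\varphi(1)x\ \ge\ \lambda\big(\psi(x)-\varphi(1)x\big).
$$

Thus $\mathbb E\varphi(S)\ge\lambda\psi(x)+(1-\lambda)\varphi(1)x\ge h(x)$. If $\varphi$ is concave, then $\varphi(n)\le\varphi(1)n$, and so $h=\psi$. ∎

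## Appendix D: Proof of Lemma 4

We use three published results.

- **Gap coloring** ([16]; see also [12]). For some $\varepsilon_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.
- **Parallel repetition** [17]. If a two-prover one-round game has value at most $1-\delta$ and answer sets of size at most six, then its $\ell$-fold parallel repetition has value at most $c^\ell$. Here $c<1$ depends only on $\delta>0$.
- **Le Cam's inequality** [18]. The total variation distance between $\mathrm{Bin}(m,\pi)$ and the Poisson law of mean $m\pi$ is at most $m\pi^2$.

Given a graph with edge set $E$, consider the following game. The verifier picks a uniform edge and a uniform endpoint of it. One prover gives distinct colors to the two ends of the edge, the other colors the endpoint, and they win if they agree. On a no-instance the value is at most $1-\varepsilon_0/2$. Let $c$ be the corresponding repetition constant.

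**Constants.** Let $t_0$ be the smallest level. Choose integers $C$, then $k\ge n$, then $\ell$ and $T$, such that with $K=Ck$,

$$
\varphi_\infty-\psi(t_0C)\le\frac\varepsilon2,\qquad
\frac{\varphi_\infty Cn^2}{k}\le\frac\varepsilon2,\qquad
\varphi_\infty\Big(\frac{kK^2}{T}+k^2K^2c^\ell\Big)\le\frac\varepsilon2 .\tag{D.1}
$$

Put $D=T\ell$ and $N=6^D$. Every sufficiently large $T$ works, which gives infinitely many $N$.

**Helpers.** A *site* is a pair $(j,\mathbf e)$ with $j\in\{1,\dots,k\}$ and $\mathbf e\in E^D$. It contains $N$ helpers $(j,\mathbf e,a)$, one for each $a=(a_1,\dots,a_D)$ in which $a_d$ is a proper 3-coloring of the two ends of $e_d$.

**Tests.** A random test $\tau$ is drawn in three steps.

1. Choose a uniform $\ell$-subset $I$ of $\{1,\dots,D\}$.
2. For $d\notin I$, choose a uniform edge $f_d$. For $d\in I$, choose a vertex $v_d$ with probability proportional to its degree.
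3. For each $j$, form $\mathbf e^j$ by setting $e^j_d=f_d$ for $d\notin I$, and choosing a uniform edge $e^j_d$ at $v_d$ for $d\in I$.

All choices are independent, subject to the stated conditioning. Each $\mathbf e^j$ is uniform on $E^D$ and independent of $I$.

The test involves the $k$ sites $(j,\mathbf e^j)$. The *key* of a helper $(j,\mathbf e^j,a)$ at one of these sites is

$$
\big((a_d)_{d\notin I},\ (a_d(v_d))_{d\in I}\big).
$$

There are $N/2^\ell$ keys, and each site has $2^\ell$ helpers with any given key.

**Users.** Draw a test and an independent level $t\sim\mu$. For each key $r$ independently, let $J_r$ be a uniform $n$-subset of $\{1,\dots,k\}$ with probability $t$, and empty otherwise. Each outcome is a user, weighted by its probability. The user reaches the helper $(j,\mathbf e^j,a)$ with key $r$ exactly when $j\in J_r$.

The network has polynomial size, because all parameters are constants. A user of level one reaches $(N/2^\ell)\cdot n\cdot2^\ell=nN$ helpers.

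**Yes-instances.** Let $\sigma$ be a proper coloring. For each tuple $g=(g_1,\dots,g_D)$ of permutations of the three colors, let class $g$ consist of the helpers with $a_d=g_d\circ\sigma$ on $e_d$ for all $d$. The six permutations act simply transitively on the proper colorings of an edge. So these $N$ classes partition the helpers, and each site contains exactly one helper of each class.

In any test, the $k$ helpers of class $g$ have the same key $r$. The user reaches $|J_r|$ of them. This number is $n$ with probability $t$ and zero otherwise, so the network is aligned.

**No-instances.** Fix any set $A$ of helpers. Let $m_\tau$ be the number of helpers of $A$ at the $k$ sites of $\tau$, and put $y_\tau(A)=m_\tau/k\le N$. Call $\tau$ *bad* if $m_\tau\le K$ and two of these helpers have the same key. There are two ways for this to happen.

First, the two helpers may belong to the same site. Condition on $\mathbf e^j$. Two distinct helpers at that site differ in some coordinate, and they can share a key only if this coordinate lies in $I$. That has probability $1/T$. A union bound over sites and pairs gives at most $kK^2/T$.

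Second, they may belong to sites $j\ne j'$. Condition on $I$ and on the edges $f_d$, and play the $\ell$-fold game on the coordinates in $I$ as follows.

- The edge prover forms $\mathbf e^j$ from its questions and picks a uniform helper of $A$ at $(j,\mathbf e^j)$. It answers with that helper's colorings on $I$.
- The vertex prover samples $\mathbf e^{j'}$ from its questions and picks a uniform helper of $A$ at $(j',\mathbf e^{j'})$. It answers with that helper's colors at the vertices $v_d$.

A prover with no helper to pick answers arbitrarily. If both sites contain at most $K$ helpers of $A$ and some cross pair shares a key, the provers win with probability at least $1/K^2$. Randomization does not increase the value of a game, so this event has probability at most $K^2c^\ell$.

Altogether,

$$
\Pr(\tau\text{ is bad})\le kK^2/T+k^2K^2c^\ell .\tag{D.2}
$$

Now fix a level $t$ and a test that is not bad. If $m_\tau\le K$, the keys are distinct, so $|A\cap\mathcal H_u|$ has law $\mathrm{Bin}(m_\tau,nt/k)$. By Le Cam's inequality, the expected reward is at most $\psi(nty_\tau(A))+\varphi_\infty Cn^2/k$. If $m_\tau>K$, then $y_\tau(A)>C$, and the reward is at most $\varphi_\infty\le\psi(nty_\tau(A))+\varepsilon/2$.

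Combining these bounds with (D.1) and (D.2) gives

$$
\sum_uw_u\,\varphi(|A\cap\mathcal H_u|)\le\varepsilon+\mathbb E_\tau\mathbb E_t\,\psi(nty_\tau(A)).
$$

Apply this to each set $A_i$ of a placement and average with weights $q_i$. The sites of a test contain $kN$ helpers, so $\sum_iy_\tau(A_i)\le NM$ for every $\tau$. This proves (3). ∎

## Appendix E: Proof of Theorem 1

(a) Let $x$ attain $W_N$. Let each helper independently store file $i$ with probability $x_i/N$, using Step 2 of Algorithm 1. The number of copies in a cluster is $\mathrm{Bin}(N,x_i/N)$.

Choose $C$ with $P(C)\le\varepsilon/2$, and take $N\ge C$ with $C^2/N\le\varepsilon/2$. If $x_i\le C$, Le Cam's inequality bounds the expected BER of file $i$ by $P(x_i)+\varepsilon/2$. If $x_i>C$, monotonicity in $x_i$ bounds it by $P(C)+\varepsilon/2\le\varepsilon$. Averaging over files proves (a).

(b) Apply Lemma 4 with $n=1$, all levels equal to one, and error $\varepsilon/2$. Every cluster has $N$ helpers. In a scrambled network, (3) gives $B\ge W_N-\varepsilon/2$.

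In an aligned network, every cluster has exactly one helper of each class. Take a vector $(n_i)$ attaining $V_N$. List $n_1$ copies of file 1, then $n_2$ copies of file 2, and so on, and deal them cyclically to the $N$ classes. No class receives a file twice, and none receives more than $M$ files. Let every helper store the files of its class. Every cluster then attains $V_N$.

An algorithm that attains BER below $W_N-\varepsilon$ under the promise would therefore separate yes-instances from no-instances. ∎

## Appendix F: Proof of Theorem 2

**Achievability.** Put $\check p=p_0-\hat\varphi$. Step 1 minimizes the weighted sum of the values of $\check p$, and the minimum is at most the optimal BER. It therefore suffices to prove

$$
\mathbb E\,p_S\le\kappa\,\check p(x)\tag{F.1}
$$

for every sum $S$ of independent Bernoulli variables with mean $x\le|\mathcal H|$. Note that every convex function $f$ with $f(n)\le p_n$ at the integers satisfies $f\le\check p$.

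For $\beta\ge2$, Lemma 3 gives $\mathbb Ep_S\le P(x)$. The function $P/\kappa$ is convex by Lemma 2(b), and it is at most $p_n$ at each integer $n$. This proves (F.1).

Now let $1\le\beta<2$ and $\rho\ge21$. By (1),

$$
p_2\le\frac2{23}p_1,\qquad \frac{p_3}{p_{11}}\ge\prod_{i=4}^{11}\frac{i+21}{i}>63000>e^{11}.
$$

Since $P(11)\ge e^{-11}p_0$, it follows that

$$
\kappa>p_0/p_3 .\tag{F.2}
$$

Put $d_m=p_m-2p_{m+1}+p_{m+2}$, which is positive for $m\ge1$. Let $R$ be a sum of independent Bernoulli and Poisson variables with $\mathbb ER\ge2$. Then $\Pr(R=1)\ge\mathbb E[R]\Pr(R=0)$. Indeed, when $\Pr(R=0)>0$, each Poisson summand contributes its mean to the quotient $\Pr(R=1)/\Pr(R=0)$, and each Bernoulli summand of mean $\pi$ contributes $\pi/(1-\pi)\ge\pi$. Hence

$$
\mathbb E\,d_R\ge\Pr(R=0)(d_0+2d_1)=\Pr(R=0)(p_0-3p_2+2p_3)\ge0 .\tag{F.3}
$$

This has two consequences. First, taking $R$ to be Poisson shows that $P$ is convex on $[2,\infty)$. Second, the sequence $j\mapsto\mathbb E\,p_{R+j}$ is convex on the nonnegative integers.

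A convex sequence lies above the line through its values at 0 and 1. So its expectation does not decrease when a Bernoulli argument is replaced by a Poisson argument with the same mean. If $x\ge3$, we can replace the summands of $S$ one at a time, because the remaining summands always have total mean at least two. This gives $\mathbb Ep_S\le P(x)$ for $x\ge3$.

Let $f$ be the linear interpolation of $(p_n)$ on $[3,\infty)$, extended to $[0,3]$ with slope $p_4-p_3$. It is convex. We have $f(n)\le p_n$ for $n\ge1$ by convexity of $(p_n)_{n\ge1}$, and $f(0)\le4p_3\le p_0$. Thus $f\le\check p$.

For $x\ge3$, convexity of $P$ between consecutive integers gives $\mathbb Ep_S\le P(x)\le\kappa f(x)$. For $x<3$, (F.2) gives $\mathbb Ep_S\le p_0<\kappa p_3\le\kappa f(x)$. This proves (F.1).

**Hardness.** Choose $n\ge1$ with $P(n)/p_n$ arbitrarily close to $\kappa$. We first check that (2) holds at $x=n$. For $\beta\ge2$, this follows from concavity of $\psi$.

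For $\beta<2$, we may take $n\ge4$ by (F.2), and (F.3) gives $x_0\le2$. Put $\delta_j=p_j-p_{j+1}$. For $X$ Poisson with mean $n$,

$$
\psi(n)-n\psi'(n)=\mathbb E\,\chi(X),\qquad \chi(m)=\sum_{j<m}(\delta_j-\delta_{m-1}).
$$

Here $\chi(0)=\chi(1)=0$ and $\chi(2)\ge-\delta_1$. Since $\delta_2\le p_2\le\frac2{21}\delta_1$, we have $\chi(m)\ge\delta_1-2\delta_2\ge\frac{17}{21}\delta_1$ for $m\ge3$. Also, $\Pr(X=3)\ge\frac43\Pr(X=2)$ and $\frac43\cdot\frac{17}{21}>1$. So $\mathbb E\chi(X)\ge0$, and Lemma 2(c) gives (2).

Apply Lemma 4 with this $n$ and all levels equal to one. Let $F=NM$, with Zipf exponent $\gamma\in[0,1)$. In an aligned network, give each class its own $M$ files. Every user then reaches $n$ copies of every file, so $B=p_n$.

For a scrambled network, note that $\sum_{j\le F}j^{-\gamma}\le F^{1-\gamma}/(1-\gamma)$, so $q_i\ge(1-\gamma)/F$. The numbers $y_i$ in (3) have average at most one. By (2) and $P'\le0$, we get $\frac1F\sum_iP(ny_i)\ge P(n)$. Hence every placement has

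$$
B\ge(1-\gamma)P(n)-\varepsilon .
$$

Since $\varepsilon$ is arbitrary, no ratio below $(1-\gamma)P(n)/p_n$ is attainable unless $\mathrm P=\mathrm{NP}$. The case $\gamma=0$ gives the threshold $\kappa$. ∎

## Appendix G: Proof of Proposition 1

**Upper bound.** Write $\Theta(s)=Q(\sqrt{2s})$ and $s_0=\rho\ln b$. By (A.1), $2\Theta(s)$ is the average of $e^{-s/\sin^2\theta}$ over a uniform angle. Two increasing functions of the angle are positively correlated, so

$$
\Theta(s+s_0)\ge2\Theta(s_0)\Theta(s)\qquad(s\ge0).\tag{G.1}
$$

Fix $n\ge1$, and let $U$ be the minimum of $n$ independent uniform variables on $[0,1]$. Then $p_n=\mathbb E\,\Theta(\rho\ln(1/U))$.

The variable $U'=-\ln(1-U)$ is exponential with rate $n$, like the first point of a Poisson process of rate $n$. The points of this process in $[0,1]$ form a Poisson number of independent uniform variables. Therefore

$$
P(n)=\mathbb E\big[\Theta(\rho\ln(1/U'))\,\mathbf 1(U'\le1)+p_0\,\mathbf 1(U'>1)\big].
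$$

If $U'\le1$, then $U'/U=U'/(1-e^{-U'})\le b$. By (G.1),

$$
\Theta(\rho\ln(1/U))\ge2\Theta(s_0)\,\Theta(\rho\ln(1/U')).
$$

If $U'>1$, then $U>1/b$, and so $\Theta(\rho\ln(1/U))\ge\Theta(s_0)\ge2\Theta(s_0)p_0$. Taking expectations gives $p_n\ge2\Theta(s_0)P(n)$. The same inequality is trivial for $n=0$.

**Lower bound.** From $P(n)\ge e^{-n}p_1$ and (1),

$$
\frac{P(n)}{p_n}\ge\frac{e^{-n}}{1+\rho}\binom{n+\rho}{n}.
$$

This also holds for $n=0$. The numbers $b^{-(\rho+1)}e^{-n}\binom{n+\rho}{n}$ form a negative binomial distribution with variance $(1+\rho)e/(e-1)^2<1+\rho$.

By Chebyshev's inequality, mass at least $3/4$ lies on at most $4\sqrt{1+\rho}+1\le5\sqrt{1+\rho}$ integers. So some $n$ has mass at least $3/(20\sqrt{1+\rho})$. Since $3b/20>1/5$, the lower bound follows. The asymptotic statement follows from the standard Gaussian tail estimate. ∎

## Appendix H: Proof of Theorem 3

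**Achievability.** Assume $\alpha>0$. By Lemma 2(b) and the definition of $\alpha$, the function $h/\alpha$ is a concave majorant of $\varphi$. Hence $h\ge\alpha\hat\varphi$. Lemma 3 now gives $\mathbb E\varphi(S)\ge\alpha\hat\varphi(\mathbb ES)$ for each user and file. Summing shows that Algorithm 1 earns at least $\alpha$ times the optimum of Step 1, which is at least the optimum of P2.

**Hardness.** Fix $n$ with $\varphi(n)>0$. We show that no ratio above $h(n)/\varphi(n)$ is attainable. In both cases below, take $F=NM$ and uniform popularity. In an aligned network, give each class its own $M$ files, so that $G=\varphi(n)\,\mathbb Et$. In (3), the numbers $y_i$ have average at most one.

*Case 1: $\psi(n)<n\varphi(1)$.* Let all levels equal one. An aligned network has $G=\varphi(n)$. By Lemma 2(c), inequality (2) holds at $x=n$. Hence (3) gives $G\le\psi(n)+\varepsilon$ in a scrambled network, as required.

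*Case 2: $\psi(n)\ge n\varphi(1)$.* Fix a large integer $L$. For $s=1,\dots,L$, give level $2^{-s}$ probability $2^s/Z$, where $Z=\sum_{s=1}^L2^s$. An aligned network has $G=L\varphi(n)/Z$.

For a Poisson variable $X$ with mean $x>0$, we have $\Pr(X\ge2)\le\min\{x^2,1\}$. Also, $\varphi(X)\le\varphi(1)X+\varphi_\infty\mathbf 1(X\ge2)$. Therefore

$$
\frac{\psi(x)}x\le\varphi(1)+\varphi_\infty\min\{x,1/x\}.
$$

For $y>0$, put $x_s=ny2^{-s}$. Splitting the indices according to whether $x_s\le1$ gives two geometric sums, so $\sum_s\min\{x_s,1/x_s\}\le4$. It follows that

$$
\mathbb E_t\,\psi(nty)=\frac{ny}{Z}\sum_{s=1}^L\frac{\psi(x_s)}{x_s}\le\frac{ny}{Z}\big(L\varphi(1)+4\varphi_\infty\big).
$$

The final bound is linear in $y$ and also holds at $y=0$. Take $\varepsilon=1/Z$ in Lemma 4. By (3), every placement in a scrambled network has

$$
G\le\frac{nL\varphi(1)+4n\varphi_\infty+1}{Z}.
$$

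The ratio of this bound to $L\varphi(n)/Z$ tends to $n\varphi(1)/\varphi(n)$ as $L\to\infty$.

Taking the infimum over $n$ proves the lower bound. Lemma 1 shows that the BER reduction is S-shaped, and that $\varphi(1)=0$ at $\beta=1$. ∎
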